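# A sharp distribution-free test set bound for pairwise losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ranking and metric learning, the empirical risk averages a bounded loss over all pairs in a sample of size $n$. Hoeffding's inequality treats this average as a mean of $\lfloor n/2\rfloor$ independent terms. We show that the resulting exponent is not optimal, and we find the optimal one. For every $n$, every value of the risk and every test function with a nonnegative convex second derivative, the worst case is one of two explicit Bernoulli models. This determines the worst-case moment generating function exactly, and the worst-case tail up to constant factors away from the endpoints. We deduce a valid p-value for pairwise risks and the sample complexity of certifying them, with its exact leading constant.

## 1 Introduction

A trained predictor can be certified by testing, on held-out data, the hypothesis that its risk is too large. Distribution-free calibration methods [2, 4] do this by turning a tail bound for the empirical risk into a valid p-value, so the tail bound decides how much data they need. For an average of independent losses in $[0,1]$, the worst case is well understood: Hoeffding's exponent [11] is optimal, and Bentkus's inequality [5] is within a factor $e$ of a binomial tail.

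In this work we treat losses that are evaluated on pairs of examples, as in ranking and metric learning [4, 7]. The empirical risk is then a U-statistic of order two. Hoeffding [11] reduced it to $\lfloor n/2\rfloor$ disjoint pairs. Bates et al. [4] combine this reduction with Bentkus's inequality and with an inequality of Maurer [12]. Bernstein-type bounds [3, 13] do better when the variance is small. To our knowledge, the best exponent that holds for all distributions and all bounded losses was not known. We determine it, together with the models that attain it.

The closest earlier results come from extremal graph theory. Ahlswede and Katona [1] proved that, at a given edge density, a clique or the complement of a clique asymptotically maximizes the number of pairs of adjacent edges. In our setting this identifies the largest variance of the empirical risk. Reiher and Wagner [15] extended the result to stars. Blekherman and Patel [6] showed that threshold graphs maximize every homomorphism density, although cliques and their complements do not always suffice [6, 8]. Our plan is the usual one in that area: pass to threshold graphs, then remove their blocks one at a time. The new ingredient is a differential inequality that carries out the second step for a class of functions rich enough to control tails.

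Let $n\ge2$, let $Z_1,\dots,Z_n$ be i.i.d. with law $P$, and let $\ell(z,z')\in[0,1]$ be a symmetric measurable loss. We call $(P,\ell)$ a *model*. Its risk and empirical risk are
$$R:=\mathbb E\,\ell(Z_1,Z_2),\qquad \hat R:=\binom n2^{-1}\sum_{i<j}\ell(Z_i,Z_j).$$
Given $\alpha\in(0,1)$, we want to test
$$H_0:R>\alpha\quad\text{vs.}\quad H_1:R\le\alpha. \tag{1}$$
The central quantity is the worst-case tail
$$Q_n(t;R):=\sup\mathbb P(\hat R\le t),$$
where the supremum is over all models with risk $R$. Upper tails follow by replacing $\ell$ with $1-\ell$. Write $\mathrm{kl}(v\|u):=v\log\frac vu+(1-v)\log\frac{1-v}{1-u}$. We will show that, for $0<t<R<1$, the tail $Q_n(t;R)$ has order $n^{-1/2}e^{-nI(t,R)}$, where
$$I(t,R):=\min\Big\{\mathrm{kl}\big(\sqrt t\,\big\|\sqrt R\big),\ \mathrm{kl}\big(\sqrt{1-t}\,\big\|\sqrt{1-R}\big)\Big\}. \tag{2}$$

## 2 Main results

We first record the bound that we improve. It is used only for comparison.

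**Theorem 2.1** (Hoeffding [11], Bentkus [5]; see [4]). *Let $m=\lfloor n/2\rfloor$ and $0\le t<R<1$. Then*
$$\mathbb P(\hat R\le t)\le\min\Big\{e^{-m\,\mathrm{kl}(t\|R)},\ e\,\mathbb P\{\mathrm{Bin}(m,R)\le\lceil mt\rceil\}\Big\}.$$

Two models with risk $R$ will take the place of the binomial in this statement.

- In the *clique model*, $Z_i\sim\mathrm{Bernoulli}(\sqrt R)$ and $\ell(z,z')=zz'$.
- In the *star model*, $Z_i\sim\mathrm{Bernoulli}(1-\sqrt{1-R})$ and $\ell(z,z')=\max\{z,z'\}$.

We denote their empirical risks by $C_R$ and $S_R$. In distribution,
$$C_R=\binom{\mathrm{Bin}(n,\sqrt R)}2\Big/\binom n2,\qquad S_R=1-C_{1-R}.$$

Let $\mathcal F$ be the class of $f\in C^2(\mathbb R)$ such that $f''$ is nonnegative and convex. It contains $e^{\lambda s}$, $s^2$, $s_+^3$ and $|s|^p$ for $p\ge3$. It is closed under nonnegative combinations and affine changes of the variable. Let $\mathcal F^\uparrow$ and $\mathcal F^\downarrow$ be the subclasses where $f''$ is non-decreasing and non-increasing, respectively.

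Every $f\in\mathcal F$ is the sum of a member of each subclass. Indeed, if $f''$ is not monotone, it has a minimizer $s_0$, and
$$f''(s)=f''(\max\{s,s_0\})+\big(f''(\min\{s,s_0\})-f''(s_0)\big).$$

Square brackets will denote divided differences. By the Hermite–Genocchi formula, $\varphi[s_1,s_2,s_3]$ is half the average of $\varphi''(w_1s_1+w_2s_2+w_3s_3)$ over the probability simplex. Also, $\varphi[s_1,s_2]$ is non-decreasing in each node when $\varphi$ is convex. Hence every $\varphi\in\mathcal F$ has the following properties.

- **(D1)** $\varphi[s_1,s_2,s_3]$ is symmetric, nonnegative and jointly convex. If $\varphi''$ is non-decreasing (non-increasing), then so is $\varphi[s_1,s_2,s_3]$ in each node.
- **(D2)** $(s_3-s_1)\varphi[s_1,s_2,s_3]=\varphi[s_2,s_3]-\varphi[s_1,s_2]$ is non-decreasing in $s_3$ and non-increasing in $s_1$.
- **(D3)** For $s_1,s_2\le s_3$, the product $(s_3-s_1)(s_3-s_2)\varphi[s_1,s_2,s_3]$ is non-increasing in $s_1$ and in $s_2$. This follows from (D2) and symmetry.

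### 2.1 Outline

- Our goal is Theorem 2.5, which states that $\mathbb Ef(\hat R)\le\max\{\mathbb Ef(C_R),\mathbb Ef(S_R)\}$ for all $f\in\mathcal F$. Corollary 2.5.1 turns this into a p-value, and Theorem 2.6 shows that the resulting tail bound is sharp.
- Lemma 2.2 reduces the problem to *block models*. In a block model, $Z_i$ is uniform on $[0,1]$, this interval is cut into finitely many subintervals coloured $0$ or $1$, and $\ell(z,z')$ is the colour of $\max\{z,z'\}$.
- We then vary the lengths of the first three intervals while keeping the risk fixed. Lemmas 2.3 and 2.4 show that $\mathbb Ef(\hat R)$ is largest when one of the intervals disappears.

**Lemma 2.2.** *Let $f:\mathbb R\to\mathbb R$ be convex and let $\eta>0$. For every model there is a block model, with risk $R'$ and empirical risk $\hat R'$, such that $|R'-R|\le\eta$ and $\mathbb Ef(\hat R')\ge\mathbb Ef(\hat R)-\eta$.*

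**Proof.** For a graph $\Gamma$ on $\{1,\dots,M\}$, let $A(\Gamma)$ be the average, over all $n$-sets of vertices, of $f$ evaluated at the edge density of the induced subgraph.

Draw $Z_1,\dots,Z_M$ from $P$, and then join each pair $i,j$ independently with probability $\ell(Z_i,Z_j)$. Jensen's inequality gives $\mathbb EA(\Gamma)\ge\mathbb Ef(\hat R)$. The edge density of $\Gamma$ has mean $R$ and variance $O(1/M)$, and $A$ is bounded. So, as $M\to\infty$, some realization has density $R+o(1)$ and satisfies $A(\Gamma)\ge\mathbb Ef(\hat R)-o(1)$.

We now apply the standard shifting operation, which is the local move used in [6]. Fix $i<j$. For every $v\notin\{i,j\}$ adjacent to $j$ but not to $i$, replace the edge $jv$ by $iv$. This preserves the total number of edges. It also preserves the number of edges inside any set containing both or neither of $i,j$.

The remaining $n$-sets come in pairs $V\cup\{i\}$, $V\cup\{j\}$. The sum of their two edge counts is preserved, and the new count for $V\cup\{i\}$ is at least both old counts. By convexity, $A$ does not decrease.

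Each nontrivial shift lowers the sum of the endpoint labels over all edges. We therefore reach a graph in which, for all $i<j$, every neighbour of $j$ other than $i$ is a neighbour of $i$. In this graph, if vertex $M$ is not isolated then it is adjacent to vertex $1$, and then vertex $1$ is adjacent to all other vertices. Delete the isolated or dominating vertex and repeat. In the reverse order of deletion, every vertex is adjacent to all or none of its predecessors.

Cut $[0,1]$ into $M$ equal intervals, one for each vertex in this order, and colour them $1$ or $0$ accordingly. The risk of this block model is within $1/M$ of the edge density. With probability $1-o(1)$, the $n$ sample points fall in distinct intervals, which then form a uniformly random $n$-set. Hence $\mathbb Ef(\hat R')\ge\mathbb Ef(\hat R)-o(1)$. $\square$

Suppose that the first three intervals have colours $0,1,0$. If $j$ sample points lie in the first and $i$ in the second, then the pairs inside these three intervals have total loss
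$$N(i,j):=\binom i2+ij.$$
For an array $F$ indexed by pairs of nonnegative integers, define
$$\mathcal DF(i,j):=(j-i)F(i,j)+iF(i-1,j+1)-jF(i,j-1).$$
Here and below, terms with coefficient zero are omitted. Writing $N=N(i,j)$, we have
$$N(i-1,j+1)=N-j,\qquad N(i,j-1)=N-i. \tag{3}$$
Consequently,
$$\begin{aligned}\mathcal D(f\circ N)(i,j)&=(j-i)f(N)+if(N-j)-jf(N-i)\\&=ij(j-i)\,f[N,N-i,N-j].\end{aligned} \tag{4}$$
For $a,b\ge0$, let $G(a,b)$ be the divided difference in (4) at $(i,j)=(a+1,b+1)$. Put
$$d:=b-a,\qquad H(a,b):=d\,G(a,b).$$

**Lemma 2.3.** *The following statements hold at every $(a,b)$.*

*(i) If $f\in\mathcal F^\uparrow$, then $aG(a-1,b+1)\le aG(a,b)$ and $\mathcal DH\ge|H|$.*

*(ii) If $f\in\mathcal F^\downarrow$, then $aG(a-1,b+1)\ge aG(a,b)$ and*
$$\mathcal DH+|H|\ \ge\ a\,G(a-1,b+1)\,\mathbf 1\{d\ge-1\}+b\,G(a,b)\,\mathbf 1\{d\le1\}.$$

**Proof.** Let $\varphi(s):=f(N(a+1,b+1)-s)$, and define
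$$\begin{aligned}G_0&:=\varphi[0,\ a+1,\ b+1],\\ G_1&:=\varphi[a+1,\ 2a+2,\ a+b+1],\\ G_2&:=\varphi[b+1,\ 2b+3,\ a+b+1].\end{aligned}$$
By (3), these equal $G(a,b)$, $G(a,b-1)$ and $G(a-1,b+1)$ whenever the indices are nonnegative. Thus $|H|=|d|G_0$ and
$$\mathcal DH=d^2G_0-b(d-1)G_1+a(d+2)G_2. \tag{5}$$
In (i), $\varphi''$ is non-increasing, so (D1) gives $G_1,G_2\le G_0$. In (ii), $\varphi''$ is non-decreasing, so $G_1,G_2\ge G_0$. This proves the first assertion of each part.

For $d=1,0,-1,-2$, the right side of (5) is, respectively,
$$G_0+3aG_2,\qquad bG_1+2aG_2,\qquad G_0+2bG_1+aG_2,\qquad 4G_0+3bG_1.$$
Both remaining assertions follow at once in these four cases. For $d=1$ in (ii), use $b=a+1$.

Now let $d\ge2$ or $d\le-3$. Set $\varepsilon=1$ in the first case and $\varepsilon=2$ in the second. Put $k=\min\{a,b\}$, $K=\max\{a,b\}$ and $r=K-k>\varepsilon$. Then (5) reads
$$\mathcal DH=r^2G_0+k(r+3-\varepsilon)G_{\rm far}-K(r-\varepsilon)G_{\rm mid}, \tag{6}$$
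where
$$\begin{aligned}G_{\rm mid}&:=\varphi[k+1,\ 2k+1+\varepsilon,\ k+K+1],\\ G_{\rm far}&:=\varphi[K+1,\ k+K+1,\ 2K+4-\varepsilon].\end{aligned}$$
Indeed, $(G_{\rm mid},G_{\rm far})$ is $(G_1,G_2)$ if $d\ge2$, and $(G_2,G_1)$ if $d\le-3$. Introduce
$$\bar G:=\varphi[k+k/K,\ 2k+1,\ k+K+1],\qquad G_*:=\varphi[K+1,\ k+K+1,\ 2K+1].$$
The nodes of $\bar G$ are the convex combination
$$\frac rK\,(0,\ k+1,\ K+1)+\frac kK\,(K+1,\ k+K+1,\ 2K+1).$$
By joint convexity,
$$K\bar G\le rG_0+kG_*. \tag{7}$$

*Case 1: $f\in\mathcal F^\uparrow$.* By (D1), $G_{\rm mid}\le\bar G$. By (D2), $KG_*\le(K+3-\varepsilon)G_{\rm far}$. Using (7) and $r-\varepsilon\le K$, we get
$$K(r-\varepsilon)G_{\rm mid}\le(r-\varepsilon)(rG_0+kG_*)\le(r^2-r)G_0+k(r+3-\varepsilon)G_{\rm far}.$$
Now (6) gives $\mathcal DH\ge rG_0=|H|$.

*Case 2: $f\in\mathcal F^\downarrow$.* By (D1), $G_*\le G_{\rm far}$. Apply (D3) with $s_3=k+K+1$, and then (7):
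$$K(r-\varepsilon)G_{\rm mid}\le(K+1)\,r\,\bar G\le\Big(1+\frac1K\Big)\,r\,(rG_0+kG_{\rm far}).$$
We substitute this in (6) and use $1-r/K=k/K$ and $G_{\rm far}\ge G_0$:
$$\mathcal DH+rG_0\ \ge\ \frac kK(rG_0+kG_{\rm far})+(2-\varepsilon)kG_{\rm far}\ \ge\ kG_0+(2-\varepsilon)kG_{\rm far}.$$
The right side is at least $aG_2$ if $d\ge2$, and it equals $bG_0$ if $d\le-3$. $\square$

Next we describe the deformation. Given $0<c<\sigma$, define $\theta_1>0$ by $\cosh\theta_1=\sigma/c$. For $\theta\in[0,\theta_1]$, set
$$x=ce^{-\theta},\qquad y=c\sinh\theta,\qquad z=\sigma-c\cosh\theta. \tag{8}$$
Along this curve, $x+y+z=\sigma$ and $x^2+2xy=c^2$. Moreover, $y=0$ at $\theta=0$ and $z=0$ at $\theta=\theta_1$. For an array $F$, write
$$\langle F\rangle_m:=\sum_{i+j+l=m}\frac{x^iy^jz^l}{i!\,j!\,l!}\,F(i,j).$$

**Lemma 2.4.** *Let $f_0,\dots,f_n\in\mathcal F$ and $\Phi(\theta):=\sum_m\langle f_m\circ N\rangle_m$. Then*
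$$\Phi(\theta)\le\max\{\Phi(0),\Phi(\theta_1)\}\quad\text{for all }\theta\in[0,\theta_1].$$
*If every $f_m$ belongs to $\mathcal F^\uparrow$, then $\Phi'(\theta)\le0$ wherever $x\ge y$.*

**Proof.** We work on $(0,\theta_1)$ and put $\rho:=x/y$. We have $x'=-x$, $y'=x+y$ and $z'=-y$. Shifting indices in the sums gives, for any array $F$,
$$\frac{d}{d\theta}\langle F\rangle_m=\langle\mathcal DF\rangle_m,\qquad \langle aF(a-1,b+1)\rangle_m=\rho\,\langle bF(a,b)\rangle_m. \tag{9}$$

Split each $f_m$ into its parts in $\mathcal F^\uparrow$ and $\mathcal F^\downarrow$, and consider one resulting term $\langle f\circ N\rangle_m$. By (4) and (9), this term is constant if $m<2$. Otherwise its derivative is $xy\Psi$, where $\Psi:=\langle H\rangle_{m-2}$. We drop the subscript $m-2$. Let $\Psi_+$ and $\Psi_-$ be the brackets of the positive and negative parts of $H$, so that $\Psi=\Psi_+-\Psi_-$. We claim that
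$$\Psi'\ge\kappa\Psi,\qquad\text{where }\kappa:=\frac{x-y}{\max\{x,y\}}. \tag{10}$$

*Case 1: $f\in\mathcal F^\uparrow$.* Lemma 2.3(i) gives $\Psi'=\langle\mathcal DH\rangle\ge\Psi_++\Psi_-$. This implies (10), since $|\kappa|\le1$.

*Case 2: $f\in\mathcal F^\downarrow$.* By (9) and $b\ge d$,
$$\langle aG(a-1,b+1)\mathbf 1\{d\ge-1\}\rangle=\rho\,\langle bG\,\mathbf 1\{d\ge1\}\rangle\ge\rho\,\Psi_+.$$
By (9), the first assertion of Lemma 2.3(ii), and $a\ge-d$,
$$\langle bG\,\mathbf 1\{d\le1\}\rangle=\rho^{-1}\langle aG(a-1,b+1)\mathbf 1\{d\le-1\}\rangle\ge\rho^{-1}\Psi_-.$$
The second assertion of Lemma 2.3(ii) now yields
$$\Psi'\ge(\rho-1)\Psi_++(\rho^{-1}-1)\Psi_-=\frac{x-y}y\,\Psi_+-\frac{x-y}x\,\Psi_-.$$
This implies (10), because $\frac{x-y}x\le\kappa\le\frac{x-y}y$.

The function $\kappa$ depends on neither $f$ nor $m$, so we may sum (10) over all terms. It follows that
$$\frac{\Phi'(\theta)}{xy}\exp\Big(-\int_0^\theta\kappa\Big)$$
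is non-decreasing. Thus $\Phi'$ can change sign only from negative to positive, and $\Phi$ attains its maximum at an endpoint.

Finally, if $f\in\mathcal F^\uparrow$ and $\rho\ge1$, then (9) and Lemma 2.3(i) give
$$\Psi=\langle bG\rangle-\langle aG\rangle=\rho^{-1}\langle aG(a-1,b+1)\rangle-\langle aG\rangle\le0.\qquad\square$$

We can now prove the main result.

**Theorem 2.5.** *For every $n\ge2$, every model with risk $R$ and every $f\in\mathcal F$,*
$$\mathbb Ef(\hat R)\le\max\{\mathbb Ef(C_R),\ \mathbb Ef(S_R)\}.$$
*Equality holds for the clique model or for the star model.*

**Proof.** The right side is continuous in $R$, so by Lemma 2.2 it suffices to treat block models. Discard intervals of length zero and merge adjacent intervals of the same colour. We use induction on the number of remaining intervals, for all $f$ and $R$ simultaneously.

*Case 1: at most two intervals.* With one interval the loss is constantly $0$ or $1$, and the claim is trivial. The colours $(1,0)$ give the clique model, and the colours $(0,1)$ give the star model.

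*Case 2: at least three intervals.* Replacing $(\ell,R,f(s))$ by $(1-\ell,1-R,f(1-s))$ exchanges the colours and leaves the assertion unchanged. So we may assume that the first three colours are $0,1,0$. Let the corresponding lengths be $y,x,z$, in this order. Put $\sigma=x+y+z$ and $c=\sqrt{x^2+2xy}$. Then $(x,y,z)$ lies on the curve (8).

Move along this curve, leaving the colouring of $(\sigma,1]$ fixed. Pairs inside $[0,\sigma]$ contribute $c^2$ to the risk, and the loss of every other pair is unaffected. Hence the risk remains $R$.

Condition on which sample points fall in $(\sigma,1]$ and on their positions, and let $m$ be the number of other points. The total loss is $N(i,j)$ plus an integer that does not depend on $\theta$. Here $(i,j,l)$ is multinomial with $m$ trials and probabilities $(x,y,z)/\sigma$. Averaging over the conditioning, we obtain
$$\mathbb Ef(\hat R)=\sum_m\langle f_m\circ N\rangle_m.$$
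Each $f_m$ is independent of $\theta$ and is a finite nonnegative combination of functions $s\mapsto f\big((s+s_0)/\binom n2\big)$. In particular, $f_m\in\mathcal F$.

By Lemma 2.4, this expectation is at most the larger of its values at $y=0$ and at $z=0$. Both endpoints are block models with risk $R$ and fewer intervals, so the induction hypothesis applies. $\square$

Taking $f(s)=e^{\lambda s}$ gives the exact worst-case moment generating function. Taking $f(s)=s^2$ and $n\ge3$ recovers the asymptotic form of the theorem in [1]. The theorem does not extend to all convex $f$; the Appendix gives a counterexample.

To bound tails we use truncated cubes, as Eaton [10] and Pinelis [14] do for independent sums. Define
$$g(t;R):=\inf_{\lambda\ge0}\ \max\Big\{\mathbb E\big(1+\lambda(t-C_R)\big)_+^3,\ \mathbb E\big(1+\lambda(t-S_R)\big)_+^3\Big\}.$$
Each expectation is a sum of $n+1$ terms, and the minimization is convex in $\lambda$.

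**Corollary 2.5.1.** *We have $Q_n(t;R)\le g(t;R)$ for all $t$. Moreover, $g(\hat R;\alpha)$ is a valid p-value for (1).*

**Proof.** The function $s\mapsto(1+\lambda(t-s))_+^3$ belongs to $\mathcal F$ and dominates $\mathbf 1\{s\le t\}$. This proves the first claim.

Under $H_0$, the loss $(\alpha/R)\ell$ has risk $\alpha$ and empirical risk at most $\hat R$. So the distribution function $F$ of $\hat R$ satisfies $F\le g(\cdot\,;\alpha)$. As in [4], it follows that for every $\delta\in(0,1)$,
$$\mathbb P\{g(\hat R;\alpha)\le\delta\}\le\mathbb P\{F(\hat R)\le\delta\}\le\delta.\qquad\square$$

The next theorem shows that little is lost in passing from expectations to tails. Its proof is in the Appendix.

**Theorem 2.6.** *(a) For every $\gamma\in(0,1/2)$ there is a constant $c_\gamma$ such that, for all $n\ge2$ and $\gamma\le t\le R\le1-\gamma$,*
$$\frac1{c_\gamma}\,\frac{e^{-nI(t,R)}}{1+\sqrt n\,(R-t)}\ \le\ Q_n(t;R)\ \le\ g(t;R)\ \le\ c_\gamma\,\frac{e^{-nI(t,R)}}{1+\sqrt n\,(R-t)}.$$

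*(b) Let $0<\alpha\le1/4$ and $\pi:=1-\sqrt{1-\alpha}$. For $0\le k\le n-1$, let $t_k:=1-\binom{n-k}2/\binom n2$. Then*
$$\mathbb P\{\mathrm{Bin}(n,\pi)\le k\}\ \le\ Q_n(t_k;\alpha)\ \le\ g(t_k;\alpha)\ \le\ \frac{2e^3}9\,\mathbb P\{\mathrm{Bin}(n,\pi)\le k\}.$$

Since $g$ is non-decreasing in $t$, part (b) gives a valid p-value in closed form when $\alpha\le1/4$. It is the last expression in (b), evaluated at the smallest $k$ with $t_k\ge\hat R$.

## 3 A comment on the sample complexity of calibration

The exponent (2) is strictly larger than the exponent $\frac12\mathrm{kl}(t\|R)$ of both bounds in Theorem 2.1. To see this, take distinct $u,v\in(0,1)$ and apply the data processing inequality to the product of two independent Bernoulli variables. It gives
$$2\,\mathrm{kl}(v\|u)>\mathrm{kl}(v^2\|u^2).$$
The inequality is strict because $(0,0)$ and $(0,1)$ have the same product but different likelihood ratios. Applying it to both terms in (2), we get $I(t,R)>\frac12\mathrm{kl}(t\|R)$ for all $0<t<R<1$. So for any such fixed $t$ and $R$, our bound improves on Theorem 2.1 by a factor exponential in $n$.

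Also, $(1+s/3)_+^3\le e^s$. Hence, for every $n$, $g$ is at most any Chernoff bound obtained from an estimate of $\mathbb Ee^{-\lambda\hat R}$ that holds for all models with risk $R$.

No test can improve the exponent further in the worst case, even if it uses the variance or other features of the data. Fix $0<\beta<\alpha<1$. Let $n^*(\delta)$ be the least $n$ for which some test rejects $H_0$ with probability at most $\delta$ whenever $R>\alpha$, and with probability at least $1/2$ whenever $R\le\beta$. The test may be randomized and may depend on $\ell$ and on the whole sample.

**Corollary 3.1.** *As $\delta\to0$,*
$$n^*(\delta)=(1+o(1))\,\frac{\log(1/\delta)}{I(\beta,\alpha)}.$$

**Proof.** Fix $t\in(\beta,\alpha)$ and reject when $\hat R\le t$. Under $H_0$ this has probability at most $g(t;\alpha)=O(e^{-nI(t,\alpha)})$. When $R\le\beta$, its probability tends to one uniformly, since $\operatorname{Var}\hat R=O(1/n)$. Letting $t\downarrow\beta$ gives the upper bound.

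For the lower bound, choose the clique or the star loss, according to which term attains the minimum in $I(\beta,\alpha)$. Let $P_s$ be the corresponding Bernoulli law with risk $s$, and fix $\alpha'\in(\alpha,1)$. The laws $P_\beta$ and $P_{\alpha'}$ are mutually absolutely continuous, so $n^*(\delta)\to\infty$. By Stein's lemma [9, Section 3.4], a test that rejects with probability at least $1/2$ under $P_\beta^n$ rejects under $P_{\alpha'}^n$ with probability at least
$$\exp\{-n(\mathrm{KL}(P_\beta\|P_{\alpha'})+o(1))\}.$$
Finally, $\mathrm{KL}(P_\beta\|P_{\alpha'})\to I(\beta,\alpha)$ as $\alpha'\downarrow\alpha$. $\square$

A test based on Theorem 2.1 therefore needs asymptotically $2I(\beta,\alpha)/\mathrm{kl}(\beta\|\alpha)$ times the optimal sample size. As $\beta\uparrow\alpha$, this ratio tends to
$$\frac12+\frac1{2\sqrt{\max\{\alpha,1-\alpha\}}}.$$
The limit is about $1.21$ at $\alpha=1/2$, $1.08$ at $\alpha=1/4$ and $1.03$ at $\alpha=1/10$.

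At moderate significance levels, the smaller prefactor in Bentkus's bound can outweigh this gain. Both bounds control the same distribution function, so the minimum of the two p-values is also valid. It can be passed to any of the multiple testing procedures of [2] that accept arbitrary valid p-values. Our proof relies on the structure of threshold graphs, and we leave open the case of losses with three or more arguments.

## Appendix

### Proof of Theorem 2.6(a)

All implied constants depend only on $\gamma$. Put $\Delta:=R-t$. We treat the two models together by setting
$$(u,v,s)=\begin{cases}(\sqrt R,\ \sqrt t,\ -1)&\text{for the clique,}\\ (\sqrt{1-R},\ \sqrt{1-t},\ +1)&\text{for the star.}\end{cases}$$
Let $B\sim\mathrm{Bin}(n,u)$, and define
$$X:=s\Big(\frac{B(B-1)}{n(n-1)}-v^2\Big),\qquad J:=s(B-nv).$$
Then $X$ has the law of $t-C_R$ or of $t-S_R$, respectively. Since
$$0\le\frac{B^2}{n^2}-\frac{B(B-1)}{n(n-1)}=\frac{B(n-B)}{n^2(n-1)}\le\frac1{2n},$$
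we have
$$\big|nX-(v+B/n)J\big|\le\tfrac12. \tag{11}$$
Let $\tau:=\big|\log\frac{v(1-u)}{u(1-v)}\big|$. Then $\tau\asymp\Delta$ and $\mathrm{kl}(v\|u)\asymp\Delta^2$. A change of measure gives
$$\mathbb P(B=k)=\mathbb P\{\mathrm{Bin}(n,v)=k\}\;e^{-n\,\mathrm{kl}(v\|u)-\tau s(k-nv)}. \tag{12}$$

*Upper bound.* If $\sqrt n\Delta\le1$, then $nI(t,R)\lesssim1$, and it suffices to take $\lambda=0$.

Otherwise take $\lambda=n\Delta$ in both models. By (11), $1+\lambda X\le2+\Delta(v+B/n)J$. This is at most $2+2\Delta|J|$, and it is nonpositive when $J\le-2/(v\Delta)$. The point probabilities of $\mathrm{Bin}(n,v)$ are $O(n^{-1/2})$. Summing (12) over the values $j$ of $J$, which are spaced one apart, we get
$$\mathbb E(1+\lambda X)_+^3\lesssim\frac{e^{-n\,\mathrm{kl}(v\|u)}}{\sqrt n}\sum_{j>-2/(v\Delta)}(2+2\Delta|j|)^3e^{-\tau j}\lesssim\frac{e^{-n\,\mathrm{kl}(v\|u)}}{\sqrt n\,\Delta}.$$
Taking the maximum over the two models gives the bound on $g$.

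*Lower bound.* By (11), $J\ge1/v$ implies $X\ge0$. Let $L:=\min\{\sqrt n,1/\Delta\}\ge1$. For $n\ge n_0(\gamma)$, at least $\lfloor L\rfloor$ values of $B$ satisfy $1/v\le J\le1/v+L$. For each of them, $\tau J\lesssim1$, and its probability under $\mathrm{Bin}(n,v)$ is $\gtrsim n^{-1/2}$ by Stirling's formula. So (12) gives
$$\mathbb P(X\ge0)\gtrsim\frac L{\sqrt n}\,e^{-n\,\mathrm{kl}(v\|u)}\ge\frac{e^{-n\,\mathrm{kl}(v\|u)}}{1+\sqrt n\Delta}.$$
We again take the maximum over the two models. For $n<n_0(\gamma)$, it suffices to note that $\mathbb P(S_R=0)=(1-R)^{n/2}\gtrsim1$. $\square$

### Proof of Theorem 2.6(b)

In the star model, a sample with exactly $k$ ones has empirical risk $t_k$. This proves the first inequality. The second is Corollary 2.5.1. We prove the third in three steps.

*Step 1: the star attains the maximum in the definition of $g$.* Consider the curve (8) with $\sigma=1$ and $c^2=1-\alpha$. It runs from the clique model with risk $1-\alpha$ to the star model with the same risk. Along it, $x$ decreases to $1-\sqrt\alpha\ge1/2$ and $y$ increases to $\sqrt\alpha\le1/2$. So $x\ge y$ throughout, and Lemma 2.4 gives
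$$\mathbb Ef(S_{1-\alpha})\le\mathbb Ef(C_{1-\alpha})\quad\text{for all }f\in\mathcal F^\uparrow.$$
Apply this to $f(s)=(1+\lambda(t_k-1+s))_+^3$. Put $w:=\sqrt{1-\alpha}$, $B\sim\mathrm{Bin}(n,w)$, $j:=n-k$ and $T_i:=\binom i2$. After rescaling $\lambda$, we obtain
$$g(t_k;\alpha)=\inf_{\mu\ge0}\mathbb E\big(1+\mu(T_B-T_j)\big)_+^3.$$
Write $P_i:=\mathbb P(B\ge i)$. We must bound this infimum by $\frac{2e^3}9P_j$. For $j=n$, let $\mu\to\infty$. For $j=1$, take $\mu=0$ and use $P_1\ge1/2$. From now on, $2\le j\le n-1$.

*Step 2: an exponential majorant for the tail of $T_B$.* Let $\omega:=w/(1-w)$, so that $\omega>6$. For $0\le i\le n-1$, define
$$q_i:=\frac{\mathbb P(B=i+1)}{\mathbb P(B=i)}=\omega\,\frac{n-i}{i+1},\qquad V_i:=\frac{P_{i+1}}{\mathbb P(B=i)}=q_i+q_iq_{i+1}+\cdots,$$
and
$$\eta_i:=\log\frac{P_i}{P_{i+1}}=\log\Big(1+\frac1{V_i}\Big).$$
Set $V_n:=0$. The sequences $q_i$ and $V_i$ are decreasing, and $V_i=q_i(1+V_{i+1})$. For $0\le i\le n-2$,
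$$\eta_{i+1}\ge\frac1{1+V_{i+1}}=\frac{q_i}{V_i}\ge q_i\eta_i. \tag{13}$$

We claim that $\eta_{i+1}\ge(1+1/i)\eta_i$ for $1\le i\le n-2$. If $q_i\ge1+1/i$, this follows from (13). Otherwise,
$$\xi:=\frac i{n-i}>\frac{\omega i^2}{(i+1)^2}>\frac32,$$
and therefore
$$(1+V_i)\eta_i\le1+\frac1{V_i}\le1+\frac1{q_i}\le1+\frac\xi3\le\xi.$$
We also have $\log(V_i/V_{i+1})\ge\log(q_i/q_{i+1})\ge1/(n-i)$. By the convexity of $s\mapsto\log(1+e^s)$,
$$\eta_{i+1}-\eta_i\ge\frac1{(1+V_i)(n-i)}\ge\frac{\eta_i}{\xi(n-i)}=\frac{\eta_i}i.$$
This proves the claim.

Thus $\eta_i/i$ is non-decreasing for $i\ge1$. Put $\nu:=\eta_j/j$. Since $T_{i+1}-T_i=i$, summation gives
$$P_i\le P_j\,e^{-\nu(T_i-T_j)}\quad\text{for }1\le i\le n.$$
The same bound holds for $i=0$. Indeed, $T_0=T_1=0$, and (13) with $q_0\ge1$ and $q_1\ge4$ gives $\eta_0+\eta_1\le2\eta_1\le\eta_2/2\le\nu$. It follows that
$$\mathbb P(T_B-T_j\ge s)\le P_j\,e^{-\nu s}\quad\text{for all real }s.$$

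*Step 3: integration.* With $\mu=\nu/3$,
$$\mathbb E\big(1+\mu(T_B-T_j)\big)_+^3\le P_j\int_{-1/\mu}^\infty3\mu(1+\mu s)^2e^{-3\mu s}\,ds=\frac{2e^3}9\,P_j.\qquad\square$$

### Theorem 2.5 fails for general convex functions

Let $n=7$ and $R=1/4$. Write $W=21\hat R$ for the total loss, and consider the convex function
$$f(W)=L(6-W)_++(W-20)_+.$$
In the star model, $\mathbb E(6-W)_+=6(3/4)^{7/2}>2.19$. In the clique model, $\mathbb E(6-W)_+=258/128<2.02$. So for large $L$, the star gives the larger value of $\mathbb Ef(W)$.

Now follow the curve (8) with $\sigma=1$ and $c=1/2$, which reaches the star at $\theta_1$. Since $z=0$ there, the derivative of $\mathbb Ef(W)$ at $\theta_1$ is a positive combination of the values $\mathcal D(f\circ N)(i,7-i)$. The terms $i=0$ and $i=7$ vanish. For $i=1,\dots,6$, the nodes $(N,N-i,N-j)$ in (4) are
$$(6,5,0),\quad(11,9,6),\quad(15,12,11),\quad(18,14,15),\quad(20,15,18),\quad(21,15,20).$$
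The function $f$ is affine on $[0,6]$ and on $[6,20]$, so the first five terms vanish. The last term equals $-5$. The derivative is therefore negative, and a block model with $\theta$ slightly below $\theta_1$ exceeds both the star and the clique.
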